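# A Direct Proof of the Kernel Structure Conditions for Non-convex Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract** Molybog, Sojoudi, and Lavaei gave necessary conditions and sufficient conditions for a structured class of matrix sensing problems to have no spurious second-order critical point over a ball. Their proof passes through two auxiliary non-convex programs. We give a direct proof, based on the fact that the kernel matrices making a given point critical form a closed cone. Sufficiency follows by rescaling and necessity by taking a square root, both in the interior and on the boundary. We also replace the duality proof of the rank-one ellipsoid case with a single identity, and show that its conjectured extension to higher ranks is false.

**Keywords** Non-convex optimization · matrix sensing · kernel structure · restricted isometry

## 1 Introduction

Low-rank matrices are often recovered from data by running local search on a factorization. Such methods scale well, but they generally guarantee only a second-order critical point. It is therefore important to know when all such points are globally optimal.

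Given a linear operator $\mathscr A:\mathbb S^n\to\mathbb R^m$ and a ground truth $z\in\mathbb R^{n\times r}$, the *matrix sensing* problem asks to minimize

$$f_{z,\mathscr A}(x)=\|\mathscr A(xx^T-zz^T)\|^2$$

over a subset of $\mathbb R^{n\times r}$. A second-order critical point that is not a global minimizer is a *spurious solution*. Most results that exclude such points use the following notion (Recht, Fazel, and Parrilo 2010).

**Definition 1 (Restricted Isometry Property)** Let $\delta_{2r}\in[0,1)$. The operator $\mathscr A$ satisfies $\delta_{2r}$-RIP if, for some $\gamma>0$ and every $X\in\mathbb S^n$ of rank at most $2r$,

$$(1-\delta_{2r})\|X\|_F^2\le\gamma\|\mathscr A(X)\|^2\le(1+\delta_{2r})\|X\|_F^2 .$$

A small RIP constant rules out spurious solutions (Bhojanapalli, Neyshabur, and Srebro 2016; Ge, Jin, and Zheng 2017). The next result, quoted only for context, shows the limit of this approach.

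**Theorem 1 (Zhang, Sojoudi, and Lavaei 2019)** *For the unconstrained problem with $r=1$, there is no spurious solution under $\delta_2$-RIP with $\delta_2<1/2$. For each $\delta_2\in[1/2,1)$, some instance satisfying $\delta_2$-RIP has one.*

Molybog, Sojoudi, and Lavaei (2021, 2022) went beyond this limit by imposing linear constraints on the kernel $\mathscr A^T\mathscr A$. We call their 2022 paper MSL and use the numbering of its manuscript version. Its main results, Theorems 2 and 3, are stated below under the same numbers.

The proof in MSL follows Zhang, Sojoudi, and Lavaei (2019). It defines the smallest RIP constant of a counterexample by two non-convex programs, one for the interior and one for the boundary. It then uses minimizers of these programs to place their values between those of convex programs, and converts the bounds into global thresholds. We know of no simpler proof in the literature. Later work treats noise, overparameterization and other measurement models (Zhang 2021; McRae 2026). This leads to the following question.

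**Can the kernel structure conditions be proved without optimizing over counterexamples?**

We show that they can. The two operations that we use are not new. Factoring a feasible kernel to produce a counterexample is due to Zhang et al. (2018), and restricting to the span of $x$ and $z$ is due to Zhang, Sojoudi, and Lavaei (2019). Both appear inside Lemma 4 of MSL. The simplification is that these operations already prove the theorems. The non-convex programs, the existence of their minimizers, the comparison lemma and the thresholds can all be dropped.

Section 2 illustrates the argument and Section 3 introduces the cones. Section 4 states Theorem 2 and treats the ellipsoid norm. Section 5 states Theorem 3 and proves both theorems, independently of Sections 4.1 and 4.2. Section 6 concludes, and the Appendix explains one convention in the statements.

### Notation

$\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, and $\operatorname{vec}$ stacks columns. A sensing operator is given by a matrix $\mathbf A\in\mathbb R^{m\times n^2}$, with $m$ arbitrary, through $\mathscr A(X)=\mathbf A\operatorname{vec}(X)$. For $\mathbf H\in\mathbb S^{n^2}$, we write

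$$\mathbf H[X]=\operatorname{vec}(X)^T\mathbf H\operatorname{vec}(X),\qquad f_{z,\mathbf H}(x)=\mathbf H[xx^T-zz^T].$$

Thus $f_{z,\mathscr A}=f_{z,\mathbf H}$ for $\mathbf H=\mathbf A^T\mathbf A$. We fix $\omega\in\mathbb R^{n\times r}$ and $R\in(0,+\infty]$, and set $\mathbb B=\{x:\|x-\omega\|_F\le R\}$. The boundary $\partial\mathbb B$ is empty when $R=+\infty$.

## 2 Motivating example

Take the points $x=(1,1)$ and $z=(\sqrt2,-\sqrt2)$ from Example 1 of MSL, and consider kernels of the form $\mathbf H=\operatorname{diag}(a,b,b,a)$. Then

$$\nabla f_{z,\mathbf H}(x)=(12b-4a)\begin{bmatrix}1\\1\end{bmatrix},\qquad \nabla^2 f_{z,\mathbf H}(x)=\begin{bmatrix}4a+4b&16b\\16b&4a+4b\end{bmatrix}.$$

The point $x$ is second-order critical exactly when $\mathbf H$ lies on the ray $\{b\operatorname{diag}(3,1,1,3):b\ge0\}$. In the spectral norm, the point of this ray nearest to the identity has $b=1/2$ and lies at distance $1/2$. Its square root is a sensing matrix that satisfies $\frac12$-RIP and makes $x$ spurious. In general, the ray is replaced by a closed cone.

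## 3 Kernel structure as a cone

Fix a linear map $\mathscr T:\mathbb S^{n^2}\to\mathbb R^k$.

**Definition 2 (Kernel Structure Property, MSL)** The operator $\mathscr A$ satisfies $\mathscr T$-KSP if $\mathscr T(\mathbf A^T\mathbf A)=0$ and $\mathscr A$ satisfies $\delta_{2r}$-RIP for some $\delta_{2r}\in[0,1)$.

An *instance* $(z,\mathscr A)$ is the problem of minimizing $f_{z,\mathscr A}$ over $\mathbb B$, where $z\in\mathbb B$ and $\mathscr A$ satisfies $\mathscr T$-KSP. As in MSL, an interior point $x$ is second-order critical for $f$ if

$$\nabla f(x)=0,\qquad\nabla^2f(x)\succeq0,\tag{1}$$

and a boundary point $x$ is second-order critical if

$$\nabla f(x)=-\mu(x-\omega)\ \text{ for some }\mu\ge0,\qquad\langle\nabla^2f(x)u,u\rangle\ge0\ \text{ for all }u\perp x-\omega.\tag{2}$$

Define

$$\begin{aligned}
\mathscr D&=\{(x,z)\in\mathbb B\times\mathbb B: xx^T\ne zz^T\},&\mathscr C(x,z)&=\{\mathbf H\in\ker\mathscr T: f_{z,\mathbf H}\text{ satisfies (1) at }x\},\\
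\mathscr D^{\partial\mathbb B}&=\{(x,z)\in\mathscr D: x\in\partial\mathbb B\},&\mathscr C^{\partial\mathbb B}(x,z)&=\{\mathbf H\in\ker\mathscr T: f_{z,\mathbf H}\text{ satisfies (2) at }x\}.
\end{aligned}$$

A superscript $\bullet$ stands for either no superscript or $\partial\mathbb B$. The gradient and Hessian of $f_{z,\mathbf H}$ are linear in $\mathbf H$. Hence each $\mathscr C^\bullet(x,z)$ is a linear preimage of a closed cone, and so is itself a *closed cone containing $0$*.

Every instance has minimum value $0$, attained at $z$. Since $xx^T-zz^T$ has rank at most $2r$, RIP shows that $x\in\mathbb B$ is a global minimizer exactly when $xx^T=zz^T$. Also, (1) implies (2) with $\mu=0$. Therefore, for every instance $(z,\mathscr A)$,

$$x\text{ is a spurious solution}\iff(x,z)\in\mathscr D^\bullet\text{ and }\mathbf A^T\mathbf A\in\mathscr C^\bullet(x,z)\text{ for some }\bullet.\tag{3}$$

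## 4 Conditions under KSP

Let (Problem$^{\rm KSP}$) be the class of all instances. For $(x,z)\in\mathscr D^\bullet$ and a space $\mathscr U$ of test matrices, consider the convex program

$$\begin{aligned}\underset{\delta,\ \mathbf H}{\text{minimize}}\quad&\delta\\ \text{subject to}\quad&\mathbf H\in\mathscr C^\bullet(x,z),\\&(1-\delta)\|X\|_F^2\le\mathbf H[X]\le(1+\delta)\|X\|_F^2\quad\text{for all }X\in\mathscr U.\end{aligned}\tag{4}$$

Let the $d\le2r$ columns of $P$ be an orthonormal basis for the range of $[x\ \ z]$. Denote the optimal value of (4) by

- $\mathbb O^\bullet(x,z)$ when $\mathscr U=\mathbb R^{n\times n}$;
- $\mathbb O_P^\bullet(x,z)$ when $\mathscr U=\{PYP^T:Y\in\mathbb S^d\}$.

These are the four functions of MSL, with $\mathscr T$ and $\omega$ suppressed; the Appendix explains why $Y$ is symmetric. All four take values in $[0,1]$, because $\mathscr U\neq\{0\}$ and $(\delta,\mathbf H)=(1,0)$ is feasible. For $\mathscr U=\mathbb R^{n\times n}$, the last constraint says that $\mathbf H-I$ has spectral norm at most $\delta$. Thus $\mathbb O^\bullet(x,z)$ is the spectral distance from $I$ to $\mathscr C^\bullet(x,z)$.

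**Theorem 2 (KSP conditions, MSL)** *No instance of* (Problem$^{\rm KSP}$) *has a spurious solution if*

$$\mathbb O_P\equiv1\text{ on }\mathscr D\quad\text{and}\quad\mathbb O_P^{\partial\mathbb B}\equiv1\text{ on }\mathscr D^{\partial\mathbb B},\tag{5}$$

*and only if*

$$\mathbb O\equiv1\text{ on }\mathscr D\quad\text{and}\quad\mathbb O^{\partial\mathbb B}\equiv1\text{ on }\mathscr D^{\partial\mathbb B}.\tag{6}$$

The proof is given in Section 5. We first revisit the special case that MSL use to illustrate the theorem.

### 4.1 Ellipsoid norm: Rank one

Let $R=+\infty$, and let $\ker\mathscr T$ consist of the matrices $\operatorname{diag}(M,\dots,M)$ with $M\in\mathbb S^n$. We call this the *ellipsoid structure*. MSL prove the next statement through semidefinite duality, a parametrized dual certificate and three cases. One identity is enough.

**Proposition 1 (MSL)** *For the ellipsoid structure and $r=1$, no instance has a spurious solution.*

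*Proof.* Put $E=xx^T-zz^T$, so that the objective is $f(x)=\operatorname{Tr}(EME)$. RIP applied to the matrices $uu^T$ gives $M\succ0$. Let $x$ be second-order critical and put $v=Ex$. Direct expansion gives

$$Ev=(\|x\|^2-\|z\|^2)v+cx,\qquad c=\|x\|^2\|z\|^2-(x^Tz)^2\ge0.$$

The equation $\nabla f(x)=0$ reads $Mv+EMx=0$. Multiplying it by $x^T$ gives $v^TMx=0$. Multiplying it by $v^T$ then gives

$$v^TMv+c\,x^TMx=0.$$

Hence $v=0$, that is, $\|x\|^2x=(x^Tz)z$. This forces $x\in\{0,z,-z\}$. If $z\ne0$, then $f(sz)=(1-s^2)^2f(0)$ has negative second derivative at $s=0$, which excludes $x=0$. Thus $x=\pm z$. □

### 4.2 Ellipsoid norm: Rank two

Conjecture 1 of MSL asserts that Proposition 1 holds for every $r$. Our counterexample draws on two known phenomena. Uneven weights can create local minima (Srebro and Jaakkola 2003), and off-diagonal entries need not determine a low-rank Gram matrix (Anderson and Rubin 1956).

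**Proposition 2** *For the ellipsoid structure with $n=4$ and $r=2$, some instance has a local minimizer that is not global.*

*Proof.* Let

$$\bar x=\begin{bmatrix}2&\sqrt3\\2&-\sqrt3\\1&0\\1&0\end{bmatrix},\qquad\bar z=\begin{bmatrix}1&0\\1&0\\2&\sqrt3\\2&-\sqrt3\end{bmatrix},$$

so that $\bar x\bar x^T-\bar z\bar z^T=\operatorname{diag}(6,6,-6,-6)$. For $t>0$, take $Q=\operatorname{diag}(t,t^2,t^3,t^4)$, $\mathbf A=\operatorname{diag}(Q,Q,Q,Q)$ and $z=Q^{-1/2}\bar z$. Since $\mathbf A$ is invertible, this is an instance. Substitute $x=Q^{-1/2}y$ and write $E=yy^T-\bar z\bar z^T$. The objective becomes

$$g(y)=\sum_{i,j}t^{i-j}E_{ij}^2\ \ge\ \alpha(y)+t\beta(y),\qquad\alpha(y)=\sum_iE_{ii}^2,\quad\beta(y)=\sum_{i>j}E_{ij}^2.$$

Here $\alpha$ is coercive, and $g(\bar x)=144$ for every $t$.

Let $y_1,\dots,y_4\in\mathbb R^2$ be the rows of $y$. We claim that $\beta(y)=0$ implies $\|y_1\|\ne\|y_3\|$. Indeed, $\beta(y)=0$ means that

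$$\langle y_1,y_2\rangle=\langle y_3,y_4\rangle=1,\qquad\langle y_i,y_j\rangle=2\quad(i\le2<j).$$

If $y_3,y_4$ are linearly independent, then $y_1-y_2$ is orthogonal to both, so $y_1=y_2$ and $\|y_1\|=1$. If they are dependent, their equal nonzero products with $y_1$ give $y_3=y_4$, so $\|y_3\|=1$. In either case, $\|y_1\|\|y_3\|\ge2$ proves the claim.

Thus $\beta$ is positive on the compact set $\{y:\|y_1\|=\|y_3\|,\ \alpha(y)\le144\}$, which does not depend on $t$. Choose $t$ so that $t\beta>144$ on this set. Then $g(y)>144$ whenever $\|y_1\|=\|y_3\|$.

By coercivity, $g$ has a minimizer $y^*$ over the closed set $\{y:\|y_1\|\ge\|y_3\|\}$. This set contains $\bar x$, so $g(y^*)\le144$ and hence $\|y_1^*\|>\|y_3^*\|$. Therefore $y^*$ is an unconstrained local minimizer. It is not global, since every global minimizer has $\|y_1\|^2=1$ and $\|y_3\|^2=7$. □

## 5 Conditions under KSP and RIP

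Fix $\delta_{2r}\in[0,1)$. Let (Problem$^{\rm KSP+RIP}$) be the class of instances whose operator satisfies $\delta_{2r}$-RIP.

**Theorem 3 (KSP+RIP conditions, MSL)** *No instance of* (Problem$^{\rm KSP+RIP}$) *has a spurious solution if*

$$\delta_{2r}<\mathbb O_P\text{ on }\mathscr D\quad\text{and}\quad\delta_{2r}<\mathbb O_P^{\partial\mathbb B}\text{ on }\mathscr D^{\partial\mathbb B},\tag{7}$$

*and only if*

$$\delta_{2r}<\mathbb O\text{ on }\mathscr D\quad\text{and}\quad\delta_{2r}<\mathbb O^{\partial\mathbb B}\text{ on }\mathscr D^{\partial\mathbb B}.\tag{8}$$

MSL write each inequality as $\delta_{2r}<\min(\cdot)$, with the minimum taken over $\mathscr D^\bullet$. The pointwise form above is equivalent whenever that minimum exists, and does not require it to exist.

*Proof of Theorem 3.* We prove both parts by contraposition.

*Sufficiency.* Let $x$ be a spurious solution of an instance $(z,\mathscr A)$ in the class. Take $\bullet$ from (3) and $\gamma$ from Definition 1. Since $\mathscr C^\bullet(x,z)$ is a cone, it contains $\mathbf H=\gamma\mathbf A^T\mathbf A$. Every test matrix $X=PYP^T$ is symmetric of rank at most $2r$, and $\mathbf H[X]=\gamma\|\mathscr A(X)\|^2$. By RIP, the pair $(\delta_{2r},\mathbf H)$ is feasible in (4). Hence $\mathbb O_P^\bullet(x,z)\le\delta_{2r}$, and (7) fails.

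*Necessity.* Suppose that $\mathbb O^\bullet(x,z)\le\delta_{2r}$ for some $(x,z)\in\mathscr D^\bullet$. Since $\mathscr C^\bullet(x,z)$ is closed and nonempty, it has a point $\mathbf H$ nearest to $I$ in the spectral norm. The eigenvalues of $\mathbf H$ lie in $[1-\delta_{2r},1+\delta_{2r}]\subset(0,\infty)$. Therefore $\mathbf A=\mathbf H^{1/2}$ satisfies $\delta_{2r}$-RIP with $\gamma=1$, and $\mathbf A^T\mathbf A=\mathbf H\in\mathscr C^\bullet(x,z)\subseteq\ker\mathscr T$. The instance $(z,\mathscr A)$ belongs to the class, and $x$ is a spurious solution by (3). □

*Proof of Theorem 2.* The class (Problem$^{\rm KSP}$) is the union of the classes (Problem$^{\rm KSP+RIP}$) over $\delta_{2r}\in[0,1)$. A number in $[0,1]$ exceeds every such $\delta_{2r}$ exactly when it equals $1$. Applying Theorem 3 to every $\delta_{2r}$ thus turns (7) into (5) and (8) into (6). □

### 5.1 Changing the cone

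The usual necessary condition for a local minimizer on $\partial\mathbb B$ has $\nabla^2f(x)+\mu I$ in place of $\nabla^2f(x)$ in (2). Since $\mu=\|\nabla f(x)\|_F/R$ is continuous and positively homogeneous in $\mathbf H$, this variant also defines a closed cone containing $\mathscr C(x,z)$. Both theorems hold for it, with the same proofs.

Adding structure, such as a smaller sparsity pattern, shrinks the cones and so cannot decrease any value of (4). The admissible RIP bounds can therefore only improve. This is the conclusion that MSL draw in their Proposition 4 by means of duality.

## 6 Conclusion

The kernel structure conditions follow from two properties of the set of kernels that make a point critical. Invariance under scaling gives sufficiency. Closedness supplies a kernel whose square root gives necessity. The argument covers every rank, structure and radius, and uses no auxiliary program or external landscape theorem. For the ellipsoid structure, spurious solutions are absent in rank one and can occur in rank two.

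## Appendix

MSL display the constraint defining $\mathbb O_P$ through the matrix $P\otimes P$. In their proof, they spell it out as an inequality on $PYP^T$ for symmetric $Y$, which is the definition used in Section 4. This reading is forced: allowing all $Y\in\mathbb R^{d\times d}$ while keeping Definition 1 would make sufficiency false.

To see this, let $n=2$, $r=1$ and $R=+\infty$. Set $K=e_1e_2^T-e_2e_1^T$ and $\mathscr T(\mathbf H)=\mathbf H[K]$. Allow all $Y$, and suppose that (4) is feasible with $\delta<1$ at some $(x,z)\in\mathscr D$.

- If $x,z$ are linearly independent, then $K$ is a test matrix. This gives $\mathbf H[K]>0$, a contradiction.
- Otherwise, $x=sp$ and $z=\tau p$ for a unit vector $p$, with $s^2\ne\tau^2$. Along this line the objective is $\mathbf H[pp^T](s^2-\tau^2)^2$, where $\mathbf H[pp^T]>0$. It has no second-order critical point with $s^2\neq\tau^2$, again a contradiction.

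The modified $\mathbb O_P$ would thus be identically $1$. However, the operator

$$\mathbf A\operatorname{vec}(X)=\big(\sqrt3X_{11},\ \sqrt3X_{22},\ (X_{12}+X_{21})/\sqrt2\big)$$

satisfies $\mathscr T$-KSP and $\frac12$-RIP. Its objective is that of Section 2 with $a=3$ and $b=1$, which has a spurious solution.

If nonsymmetric matrices are admitted both in Definition 1 and in $\mathbb O_P^\bullet$, the proofs of Section 5 apply unchanged.
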